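# Conjugacy of Eventum Mechanics: Dark Frames, Causal Isomorphisms and the Classification of One-Channel Diffusive Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eventum mechanics describes a continually observed quantum object by a semigroup of endomorphisms of an algebra whose centre is the observed past. We ask when two such dynamics are conjugate. We consider finite-dimensional irreducible objects in the stationary regime, with all $d$ output channels observed diffusively. The number $d$ and a connected compact irreducible group $G\subseteq PU(k)$, computed from the Hamiltonian and the couplings, are shown to be conjugacy invariants. They are complete if $d=1$, and they are complete for every $d$ if $k=1$, that is, if the trajectories purify. In these cases the mechanics is conjugate to one whose record is pure white noise. For counting observation with invertible jump operators, in contrast, the whole law of the counting times is an invariant.

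## 1. Introduction

Eventum mechanics was proposed by Belavkin [1, 2] as a form of quantum dynamics in which events occur without a reduction postulate. Its algebra $\mathcal B$ is the product of a classical past, a quantum object and a future quantum noise. Time acts by endomorphisms $\vartheta_t$ that turn the output of the interaction into events. Together with a stationary state, this is a noncommutative dynamical system, and one may put to it the first question of ergodic theory: *when are two such systems conjugate?* The answer says how much of the object belongs to the mechanics itself, and how much only to the tensor splitting in which it is written. As far as we know, the question has not been considered.

Without observation nothing is lost, since compression to the support of the stationary state returns the Lindblad semigroup; see Arveson [3] for such endomorphism semigroups. For reversible dilations, which contain no events, Kümmerer and Maassen [4] studied conjugacy with the free shift by scattering methods.

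With observation, posterior states either purify or approach *dark* subspaces [5]. In the first case an irreducible object has a unique invariant law for them [6]. In the second case Benoist, Pellegrini and Szczepanek [7] found, in discrete time, a compact group whose orbits label the ergodic laws. Similar groups occur for random walks on semisimple groups [8]. These results concern the posterior state of one object and do not compare the dynamics of different objects. On the classical side, Rudolph's isomorphism theory of compact group extensions [9] disregards causality, and the causal theory of Hoffman and Rudolph [10] treats finite-to-one maps.

Our purpose is to answer the question for finite-dimensional irreducible objects all of whose $d$ channels are observed diffusively. We attach to each object a dimension $k$ and a group $G\subseteq PU(k)$. Theorem 7 shows that $d$, $k$ and the conjugacy class of $G$ are invariants, and that they are complete when $d=1$ or $k=1$. Thus the one-channel mechanics are classified by the irreducible Lie subalgebras of $\mathfrak{su}(k)$, $k=1,2,\dots$, up to unitary equivalence. We do not settle completeness when both $d\ge2$ and $k\ge2$.

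We first represent the mechanics by a classical diffusion of frames. Next we couple two such diffusions by changing the signs of their innovations. Finally we turn the coupling into an isomorphism by the category method of Burton and Rothstein, as used in [10]. Sign changes were used to generate a stationary filtration in [11], reflection couplings of particular hypoelliptic diffusions appear in [12, 13], and steering by a small drift is familiar from [14]. We begin with an example.

### 1.1. Model example: a four-level object

Let $\alpha_1,\dots,\alpha_5$ be anticommuting Hermitian $4\times4$ matrices with $\alpha_j^2=1$. Take one channel, with coupling and Hamiltonian
$$L=\alpha_1,\qquad H=\mathrm i(\alpha_1\alpha_2+\alpha_2\alpha_3+\alpha_3\alpha_4+\alpha_4\alpha_5).$$
The record is a noisy measurement of $\alpha_1$. Successive commutators of $L$ and $\mathrm iH$ give $\alpha_2,\alpha_1\alpha_2,\alpha_3,\dots$, so they generate $\mathfrak{so}(5,1)$. The recipe of Section 3.1 selects the eigenspace $\alpha_1=1$, on which the products $\alpha_i\alpha_j$, $2\le i<j\le5$, act as $\mathfrak{su}(2)$. Hence $k=2$ and $G=PU(2)$.

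A qubit with $L=\mathrm is_z$ and $H=s_x$, where $s_x,s_z$ are Pauli matrices, has the same invariants. It is merely rotated by classical noise, and its record says nothing about it. Nevertheless the two mechanics are conjugate. The qubit with $L=s_z$, $H=s_x$ has $k=1$, and its mechanics is conjugate to that of the observed field with no object at all.

## 2. Eventum Mechanics in the Stationary Regime

### 2.1. The object and its record

An *object* consists of $\mathfrak h=\mathbb C^n$, a Hamiltonian $H$ and couplings $L^1,\dots,L^d$, $d\geq1$. Put
$$K=\mathrm iH+\tfrac12\sum_iL^{i*}L^i,\qquad \lambda(\varsigma)=\sum_iL^i\varsigma L^{i*}-K\varsigma-\varsigma K^*.$$
We always assume the object *irreducible*: $K$ and the $L^i$ have no common nontrivial invariant subspace. Then $\lambda$ has a unique stationary state $\varrho$, which is faithful.

Let $\Omega$ be the space of continuous paths $y:\mathbb R\to\mathbb R^d$ with $y(0)=0$. We write $y_\pm\in\Omega_\pm$ for the halves of a path and $(T_ty)(s)=y(t+s)-y(t)$ for the shift. The increments on $[0,t]$ and on $(-\infty,t]$ generate the σ-algebras $\mathfrak A_0^t$ and $\mathfrak A_{t]}$. Under the Wiener measure $\mathbb Q$ on $\Omega_+$, let
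$$\mathrm dV_t=\Big(-K\,\mathrm dt+\sum_iL^i\,\mathrm dy_i\Big)V_t,\qquad V_0=1. \tag{2.1}$$
The matrices $V_t^{\pm1}$ have all moments, and $V_{t+s}=(V_s\circ T_t)V_t$.

For an initial state $\varsigma$, the law $\mathbb P_\varsigma$ of the record has density $\operatorname{tr}V_t\varsigma V_t^*$ on $\mathfrak A_0^t$. The posterior state $\varsigma_t\propto V_t\varsigma V_t^*$ solves the Belavkin equation [1, 15]
$$\mathrm d\varsigma=\lambda(\varsigma)\,\mathrm dt+\sum_i\sigma^i(\varsigma)\,\mathrm dW_i,\qquad \mathrm dW=\mathrm dy-h(\varsigma)\,\mathrm dt. \tag{2.2}$$
Here $h_i(\varsigma)=\operatorname{tr}(L^i+L^{i*})\varsigma$ and $\sigma^i(\varsigma)=L^i\varsigma+\varsigma L^{i*}-h_i(\varsigma)\varsigma$. The innovation $W$ is a Wiener process under $\mathbb P_\varsigma$.

The law $\mathbb P_\varrho$ extends to a shift-invariant law $\mathbb P$ on $\Omega$. The posterior state at time $0$, computed from $\varrho$ at time $-t$, is a bounded martingale in $t$. Its limit $\hat\varsigma(y_-)$ satisfies $\hat\varsigma\circ T_t\propto V_t\hat\varsigma V_t^*$, and the conditional law of $y_+$ given $y_-$ is $\mathbb P_{\hat\varsigma}$.

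### 2.2. The semigroup of endomorphisms

We realize Fock space as $\mathcal F=L^2(\Omega_+,\mathbb Q)$, with vacuum $1$, and set
$$\mathcal B=L^\infty\big(\Omega_-,\mathbb P;\,\mathcal B(\mathfrak h\otimes\mathcal F)\big).$$
Cutting paths at time $t$ identifies $\mathcal F$ with $L^2(\mathfrak A_0^t,\mathbb Q)\otimes\mathcal F$. The free shift $\theta_t(B)$ is diagonal in the first factor and acts on the remaining $\mathfrak h\otimes\mathcal F$ as $B((T_ty)_-)$. It is well defined because the densities above are positive.

The Hudson–Parthasarathy cocycle [16] consists of unitaries $U_t$ on $\mathfrak h\otimes L^2(\mathfrak A_0^t,\mathbb Q)$ with
$$U_{t+s}=\theta_t(U_s)U_t,\qquad U_t(\varphi\otimes1)=V_t\varphi. \tag{2.3}$$
Following [1, Section 2.2], with the stationary measure on the past, put
$$\vartheta_t(B)=U_t^*\theta_t(B)U_t,\qquad \varpi(B)=\mathbb E\operatorname{tr}\big[(\hat\varsigma\otimes|1\rangle\langle1|)B\big].$$
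By (2.3), $\vartheta$ is a semigroup and $\varpi\circ\vartheta_t=\varpi$.

**Definition 1.** The triple $(\mathcal B,\vartheta,\varpi)$ is the *eventum mechanics* of the object. Two such triples are *conjugate* if a $*$-isomorphism of the algebras intertwines the semigroups and the states. The *free* mechanics is that of $\mathfrak h=\mathbb C$, $L^i=0$.

## 3. Dark Frames and the Classical Model

In this section we reduce eventum mechanics to a classical diffusion with a compact symmetry group. The facts we use on Lie groups and diffusions are collected in the Appendix.

### 3.1. The group of an object

In Stratonovich form the drift of (2.1) is $-K_0$, where $K_0=K+\frac12\sum_i(L^i)^2$. Let $\mathfrak l$ be the real Lie algebra generated by the traceless parts of $K_0$ and the $L^i$. It is semisimple by (A1). The ideal generated by the couplings has codimension at most one, so it equals $\mathfrak l$.

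Let $\mathbf G=\mathbf{KAN}$ be the connected group of $\mathfrak l$ described in (A2), and let $\mathbf M$ be the centralizer of $\mathbf A$ in $\mathbf K$. Up to scalars, $V_t$ is a diffusion on $\mathbf G$, and by (A4) it has a density for $t>0$. Let $D_0\subseteq\mathfrak h$ be the highest restricted weight space, and put $k=\dim D_0$. We call a subspace *dark* if every $\gamma\in\mathbf G$ acts on it as a multiple of an isometry.

Under $\mathbb P_*=\mathbb P_{1/n}$ the matrices $M_t=nV_t^*V_t/\operatorname{tr}V_t^*V_t$ form a bounded martingale, with limit $M$. Its use below follows [5, 6].

**Theorem 1.** *The space $D_0$ is dark. For each $D\in\mathbf GD_0$ we have $\mathfrak h=D\oplus\ker M$ almost surely.*

*Proof.* Let $Z_t$ be the positive multiple of $V_t$ with $Z_t^*Z_t=M_t$. Then $\mathbb E_*\|M_{t+1}-M_t\|=\mathbb E_*\Psi(Z_t)$, where
$$\Psi(Z)=\mathbb E_{\mathbb Q}\big\|Z^*V_1^*V_1Z-n^{-1}\operatorname{tr}(Z^*V_1^*V_1Z)\,Z^*Z\big\|.$$
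So almost surely $Z_t$ has a limit point $Z$ with $Z^*Z=M$ and $\Psi(Z)=0$. Thus $V_1$ is almost surely a multiple of an isometry on $\operatorname{ran}Z$. This condition is real analytic on $\mathbf G$ and $V_1$ has a density, so $\operatorname{ran}Z$ is dark.

By the Cartan decomposition, $Z=\kappa_1a\kappa_2$, where $\kappa_j\in\mathbf K$ and $a$ is a nonzero limit of multiples of elements of $\overline{\mathbf A^+}$. Such an $a$ is a nonzero scalar on $D_0$. Hence $\kappa_1D_0\subseteq\operatorname{ran}Z$, and $D_0$ is dark.

The projection $P_0$ onto $D_0$ along the other weight spaces is a limit of multiples of elements of $\mathbf A$. So every $P_0\gamma$ is a multiple of an isometry on $\operatorname{ran}Z$. By irreducibility the multiple is nonzero for some $\gamma$. Therefore $\operatorname{rank}M=\operatorname{rank}Z=k$.

The compression of $M$ to the dark space $D$ is a scalar. It remains to show that $M\varphi\ne0$ almost surely for a fixed $\varphi\neq0$. We have $M\propto V_1^*(M\circ T_1)V_1$, and the law of $(y|_{[0,1]},(T_1y)_+)$ is absolutely continuous with respect to $\mathbb Q\otimes\mathbb P_*$. For a fixed $M'\ne0$, the set $\{\gamma:M'\gamma\varphi=0\}$ is a proper analytic subset of $\mathbf G$, hence null. ∎

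Fix an isometry $J_0$ of $\mathbb C^k$ onto $D_0$. The *group of the object* is the image $G\subseteq PU(k)$ of $\mathbf M$ acting on $D_0$. By (A2) it is compact, connected and irreducible. By Theorem 1, $k=1$ exactly when the trajectories purify.

### 3.2. The diffusion of frames

A *frame* is a map $\gamma J_0$, $\gamma\in\mathbf G$, taken up to scalars. We represent it by an isometry $J$, or by the pure state $x=|J\rangle\langle J|/k$ on $\mathfrak h\otimes\mathbb C^k$. Distances $|x-x'|$ are in the Hilbert–Schmidt norm.

The frames form a compact homogeneous manifold $\mathcal Y=\mathbf KJ_0$. The group $G$ acts on it from the right, freely and isometrically. By (A2), the stabilizer of $D_0$ is generated by $\mathbf{MAN}$ and unipotent elements. A unipotent multiple of a unitary is the identity, so the frames with a given range form one $G$-orbit.

Under $\mathbb P_x=\mathbb P_{JJ^*/k}$, the process $X_t=V_t\cdot x$ solves (2.2) with $K\otimes1$ and $L^i\otimes1$. We call this the *frame equation*. It commutes with $G$. Its Stratonovich drift is the vector field of $-K_0$ plus multiples of the noise fields, so by (A4) it has a continuous transition density $p_t(x,z)$ on $\mathcal Y$. Fix a minimal nonempty closed set $\mathcal X\subseteq\mathcal Y$ that its solutions do not leave.

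**Theorem 2.** *The set $\mathcal X$ is $G$-invariant. It contains a nonempty open set $O$ such that, for each $x\in\mathcal X$, $p_t(x,\cdot)>0$ on $O$ for all large $t$. There is exactly one law $\Pi$ of a stationary solution $(X,W)$ in $\mathcal X$, and it is ergodic and $G$-invariant. Its record has law $\mathbb P$, and $\hat\varsigma=JJ^*/k$, where $J$ represents $X_0$.*

*Proof.* Take $x_0\in\mathcal X$ and $z$ with $p_1(x_0,z)>0$. Then $p_t>0$ on a neighbourhood $O_0\times O$ of $(x_0,z)$ for $t$ near $1$, and $O\subseteq\mathcal X$. By minimality, every point of $\mathcal X$ leads to $O_0$ with positive probability at some time.

Consider the times at which every point of $O_0\cap\mathcal X$ leads to $O_0$ with positive probability. They form an additive semigroup. It contains an interval, as one sees by passing near $z$, so it contains all large times. This proves the assertion on $p_t$. It follows that no two invariant measures are mutually singular, which gives uniqueness and ergodicity.

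For $g$ near the identity, the minimal sets $\mathcal X$ and $\mathcal Xg$ meet in $O$, so they coincide. As $G$ is connected, $\mathcal X$ is $G$-invariant. By uniqueness, so is $\Pi$.

The state $\mathbb E\,JJ^*/k$ is stationary, hence equals $\varrho$. So the record has law $\mathbb P$, and Bayes' formula gives $\hat\varsigma=\mathbb E[JJ^*/k\mid\mathfrak A_{0]}]$. In particular $\operatorname{ran}J\subseteq\operatorname{ran}\hat\varsigma$. Under $\mathbb P_\varrho$, the state $\varsigma_t$ converges in law to $\hat\varsigma$, and its spectrum is that of the normalized $\varrho^{1/2}M_t\varrho^{1/2}$. Thus $\hat\varsigma$ has rank $k$. So $JJ^*$ is a function of $y_-$ and equals $k\hat\varsigma$. ∎

### 3.3. The classical model

Let $\mathfrak F_t$ be generated by $X$ and the increments of $W$ up to time $t$. Then $\mathfrak F_0=\sigma(y_-,X_0)$. Let $\Gamma_t$ be the unitary shift on $L^2(\Pi)$.

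On $L^2(\Pi)\otimes\mathbb C^k$, an operator commuting with $L^\infty(\mathfrak F_0)$ is a field $\tilde B(y_-,x)$ of operators on $L^2(\Omega_+,\mathbb P_x)\otimes\mathbb C^k$. Let $\tilde{\mathcal B}$ consist of the fields satisfying $\tilde B(y_-,xg)=g^*\tilde B(y_-,x)g$ for $g\in G$.

**Theorem 3.** *The eventum mechanics is conjugate to $\tilde{\mathcal B}$ with the dynamics $\operatorname{Ad}(\Gamma_t\otimes1)$ and the state $\langle1|\cdot|1\rangle\otimes k^{-1}\operatorname{tr}$.*

*Proof.* For a frame $J$ and an $\mathfrak A_0^t$-measurable $f\in L^2(\mathbb P_x)\otimes\mathbb C^k$, put
$$\mathcal W_Jf=U_t^*(V_tJf)\in\mathfrak h\otimes\mathcal F.$$
By (2.3) this does not depend on $t$. By darkness, $J^*V_t^*V_tJ$ is the scalar density of $\mathbb P_x$, so $\mathcal W_J$ extends to an isometry.

We show that it is onto. Let $P_t$ be the orthogonal projection onto $V_tD$, where $D=\operatorname{ran}J$. For $\chi\in\mathfrak h$, Theorem 1 and bounded convergence give
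$$\mathbb E_{\mathbb Q}\|(1-P_t)V_t\chi\|^2=\mathbb E_*\min_{\varphi\in D}\langle\chi-\varphi,M_t(\chi-\varphi)\rangle\longrightarrow0. \tag{3.1}$$
The vectors $U_s^*\psi$ with $\psi\in\mathfrak h\otimes L^2(\mathfrak A_0^s,\mathbb Q)$, $s\geq0$, are dense. For $t>s$ we have $U_s^*\psi=U_t^*\psi_t$, where $\psi_t=(V_{t-s}\circ T_s)\psi$. The vector $U_t^*P_t\psi_t$ lies in the range of $\mathcal W_J$. By (3.1), applied conditionally on $\mathfrak A_0^s$, it converges to $U_s^*\psi$.

Since $\mathcal W_{Jg}=\mathcal W_Jg$, and the frames over $y_-$ form one orbit, the formula $\tilde B(y_-,x)=\mathcal W_J^*B(y_-)\mathcal W_J$ defines an isomorphism of $\mathcal B$ onto $\tilde{\mathcal B}$. It matches the states because $\hat\varsigma=JJ^*/k$.

Finally, (2.3) shows that $U_t\mathcal W_J$ is diagonal in $y|_{[0,t]}$. On the rest of the path it acts as $\mathcal W_{J_t}$, where $J_t$ is the normalized $V_tJ$, multiplied by the square root of the density of $\mathbb P_x$. Hence $\mathcal W_J^*\vartheta_t(B)\mathcal W_J$ acts on the path after $t$ as $\tilde B((T_ty)_-,X_t)$. This is $\operatorname{Ad}(\Gamma_t\otimes1)\tilde B$. ∎

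## 4. Coupling of Frames by Switching the Innovations

We now bring two solutions of the frame equation together. Throughout, $X$ starts from $x\in\mathcal X$ and is driven by $W$. The second initial frame is $x'\in\mathcal X$, and $\delta=|x-x'|$. The letter $c$ denotes constants independent of $x$ and $x'$.

### 4.1. Steering by a drift

For $Y\in\mathfrak l$ put $\xi_t^Y=V_t^{-1}YV_t$. When $d=1$, we write $\xi=\xi^Y$ for $Y$ the traceless part of $L$. An adapted control cannot anticipate the noise, but it can bet on it. In $L^p$ with $p<1$, the rare lost bets are negligible.

**Theorem 4.** *Let $d=1$. For every $Y\in\mathfrak l$ and $\varepsilon>0$ there is a bounded predictable real process $w$ with*
$$\mathbb E_{\mathbb Q}\Big|Y+\int_0^1w_t\xi_t\,\mathrm dt\Big|^{3/4}<\varepsilon.$$

*Proof.* Let $\mathcal R$ be the closure in $L^{3/4}(\mathbb Q)$ of the linear space of these integrals. Let $\mathfrak r$ consist of those $Y\in\mathfrak l$ for which $f\xi_t^Y\in\mathcal R$ whenever $t<1$ and $f$ is real, bounded and $\mathfrak A_0^t$-measurable. Square integrable $f$ are then allowed too. Short pulses $w$ show that $\mathfrak r$ contains the traceless part of $L$. It suffices to prove that $\mathfrak r$ is an ideal, for then $\mathfrak r=\mathfrak l$ and we may take $t=0$.

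Let $Y\in\mathfrak r$, $Y'=[Y,L]$ and $t<t'<1$. We have
$$\mathrm d\xi^Y=\xi^{Y'}\circ\mathrm dy-\xi^{[Y,K_0]}\,\mathrm dt. \tag{4.1}$$
Approximation by step processes shows that $\int_t^{t'}q\,\mathrm d\xi^Y\in\mathcal R$ for every bounded predictable $q$.

Let $S$ be the exit time of $y-y(t)$ from $(-A\eta,\eta)$, capped at $t'$, and take $q=f\eta^{-1}1_{(t,S]}$. For fixed $A$ we have $\mathbb E(S-t)^2=O(\eta^4)$. So, as $\eta\to0$, the integral differs by $o(1)$ in $L^1$ from
$$f\xi_t^{Y'}\,\frac{y(S)-y(t)}{\eta}.$$
The last factor is bounded and independent of $\mathfrak A_0^t$. In the limit it equals $-A$ with probability $1/(A+1)$, and equals $1$ otherwise. The moment of order $3/4$ of its difference from $1$ tends to $(A+1)^{-1/4}$. Letting $A\to\infty$ gives $Y'\in\mathfrak r$. In the same way $[Y',L]\in\mathfrak r$.

For partitions of $[t,t']$, the sums $f\sum_j\xi^{Y'}_{t_{j+1}}(y(t_{j+1})-y(t_j))$ therefore lie in $\mathcal R$. They converge to
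$$f\int_t^{t'}\xi^{Y'}\circ\mathrm dy+\tfrac12f\int_t^{t'}\xi^{[Y',L]}\,\mathrm ds.$$
The second term lies in $\mathcal R$, so the first does too. By (4.1), so does $f\int_t^{t'}\xi^{[Y,K_0]}\,\mathrm ds$. Dividing by $t'-t$ and letting $t'\downarrow t$ gives $[Y,K_0]\in\mathfrak r$. ∎

**Corollary 1.** *Let $d=1$ or $k=1$. There is $\tau>0$ with the following property. For all sufficiently small $\delta$ there is a predictable $u$ on $[0,\tau]$, Borel in $(x,x')$, with $|u|\le c$ and $\mathbb E\sup|u|^4\le c\delta^4$, such that the solution $X^\circ$ from $x'$ driven by $W+\int u\,\mathrm dt$ satisfies*
$$\mathbb E|X_\tau^\circ-X_\tau|^{1/2}\le\tfrac14\delta^{1/2}.$$

*Proof.* Let $y$ be the record of $X$. We take $X^\circ=V^\circ\cdot x'$, where $V^\circ$ solves (2.1) with $y+\int w\,\mathrm dt$ in place of $y$, and $|w|\le c\delta$. Then $u=w+h(X)-h(X^\circ)$. Gronwall's inequality gives $\mathbb E\sup|X^\circ-X|^4\le c\delta^4$, and the bounds on $u$ follow. Put $\kappa=\|V_\tau\|\|V_\tau^{-1}\|$.

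If $k=1$, take $w=0$. As in [6],
$$\mathbb E|X^\circ_\tau-X_\tau|\le\delta\,\mathbb E_{\mathbb Q}\Big[\|\wedge^2V_\tau\|\frac{\|V_\tau J\|}{\|V_\tau J'\|}\Big].$$
The ratio is at most $1+c\delta\kappa$. By Theorem 1, $\mathbb E_{\mathbb Q}\|\wedge^2V_\tau\|=\mathbb E_*\|\wedge^2M_\tau\|^{1/2}\to0$. So the right side is at most $\delta/16$ for a large $\tau$ and all small $\delta$, and Jensen's inequality applies.

If $d=1$, take $\tau=1$. Since $\mathcal Y$ is compact and homogeneous, $x'=e^Y\cdot x$ with $|Y|\le c\delta$. Apply Theorem 4 to a basis of $\mathfrak l$, and define $w$ linearly in $Y$. Up to scalars, $\Theta=V^{-1}V^\circ$ solves $\dot\Theta=w\xi\Theta$. Hence
$$|X_1^\circ-X_1|\le c\kappa^2\Big(\Big|Y+\int_0^1w\xi\,\mathrm dt\Big|+\delta^2\Xi\Big),$$
where $\Xi$ is a finite function of $y$ that does not depend on $x,x'$.

The density of $\mathbb P_x$ is at most $\|V_1\|^2$. So the probability of $\{\Xi>\delta^{-1/2}\}$ tends to zero uniformly, and by the fourth moment bound this event contributes $o(\delta^{1/2})$. On its complement, Hölder's inequality bounds the expectation by $(c\varepsilon^{2/3}+o(1))\delta^{1/2}$, with $c$ independent of $\varepsilon$. Choose $\varepsilon$ small. ∎

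### 4.2. Replacing the drift by reflections

A *switching* is a predictable process $C$ with values in the group $\mathcal S$ of diagonal $d\times d$ matrices with entries $\pm1$. Unlike a drift, it leaves $W'=\int C\,\mathrm dW$ a Wiener process. Let $X'$ be the solution from $x'$ driven by $W'$.

**Theorem 5.** *Let $d=1$ or $k=1$. There are a constant $c_*$ and a switching, given by a Borel adapted functional of $(x,x',W)$ with at most $c_*$ changes per unit time, such that for all $x,x'\in\mathcal X$,*
$$\mathbb E\int_0^\infty\big(|X_t'-X_t|+1_{\{C_t\ne1\}}\big)\,\mathrm dt\le c_*. \tag{4.2}$$

*Proof.* **The near step.** Take $u$ from Corollary 1 and put $u^*=\sup|u|$. Fix $A\ge1$ and a grid $t_j=j\Delta$ in $[0,\tau]$. At each interior grid point and for each channel $i$, put $a_{ij}=\int_{t_{j-1}}^{t_j}u_i\,\mathrm dt$. From $t_j$, keep $C_{ii}=-1$ until $W_i'-W_i$ has changed by $a_{ij}$, and then restore $C_{ii}=1$.

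Declare a *failure* if the change first reaches $-A\delta\operatorname{sign}a_{ij}\neq0$, or if time $t_{j+1}$ comes first. After a failure, keep $C=1$ until $\tau$. Let $\zeta$ be the time of failure, or $\tau$ if there is none. Let $\Lambda$ be the total duration of the reflections in all channels.

The gambler's ruin formulas bound the conditional mean duration of one reflection by $|a_{ij}|A\delta/4$, and its chance of a wrong exit by $|a_{ij}|/(A\delta)$. Summing, we get
$$\mathbb E\Lambda\le cA\delta^2,\qquad \Pr(\text{failure})\le c\big(A^{-1}+A\delta^2/\Delta\big). \tag{4.3}$$
In this step $c$ does not depend on $A$ or $\Delta$. Since $|W_i'-W_i|\le\tau u^*+A\delta$, the Burkholder–Davis–Gundy inequality gives $\mathbb E\Lambda^2\le cA^4\delta^4$. Gronwall's inequality gives
$$\mathbb E|X'_t-X_t|^2\le cA\delta^2,\qquad t\le\tau. \tag{4.4}$$

Put $e=W'-W-\int u\,\mathrm dt$ and $Z=X'-X^\circ-\sum_i\sigma^i(X^\circ)e_i$. Then $Z_0=0$ and
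$$\mathrm dZ=\lambda(X'-X^\circ)\,\mathrm dt+\sum_i\Big\{\big(\sigma^i(X')-\sigma^i(X^\circ)\big)\mathrm dW_i'-e_i\,\mathrm d\sigma^i(X^\circ)-\mathrm d[\sigma^i(X^\circ),e_i]\Big\}.$$
The Itô processes $\sigma^i(X^\circ)$ have bounded coefficients, and the brackets have total variation at most $c\Lambda$. Before $\zeta$ we have $|e_i|\le\Delta u^*$ outside the reflections of channel $i$, and $|e_i|\le A\delta+3\Delta u^*$ during them. Gronwall's inequality therefore yields
$$\mathbb E|Z_\zeta|^2\le c\,\mathbb E\Big(\int_0^\zeta|e|^2\mathrm dt+\Lambda^2\Big)\le c\delta^2(\Delta^2+A^4\delta^2).$$

If there is no failure, $|X'_\tau-X_\tau^\circ|\le|Z_\tau|+c\Delta u^*$. On the event of failure we use Hölder's inequality with (4.3) and (4.4). Together these give
$$\frac{\mathbb E|X'_\tau-X_\tau|^{1/2}}{\delta^{1/2}}\le\frac14+c(\Delta^2+A^4\delta^2)^{1/4}+cA^{1/4}\Big(\frac1A+\frac{A\delta^2}\Delta\Big)^{3/4}.$$
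Choose $A$ large, then $\Delta$ small, and then $r>0$ so that the right side is at most $1/2$ for $\delta\le r$. For $\delta=0$ we keep $C=1$.

**The far step.** Let $\delta>r$. By Theorem 2, there are a time and an open set of diameter less than $r/4$ that each solution reaches with positive probability.

Let $C$ be a deterministic square wave with values $\pm1$. As its frequency grows, the Gaussian pair $(W,W')$ converges in law to an independent pair. The marginals are fixed, so the probabilities of all Borel rectangles converge. Hence, for a high frequency, the final distance is less than $r/4$ with positive probability.

This argument applies to every pair $(x,x')$, and the probability is lower semicontinuous in the pair. By compactness, finitely many durations and frequencies serve all pairs, with probability at least some $p>0$.

**Iteration.** Concatenate these steps, choosing each according to the current distance. Every step multiplies the expectation of $\phi=\min(|X'-X|,r)^{1/2}$ by at most $1-p/2$. Its expected contribution to (4.2) is at most a constant times the value of $\phi$ at its start. For a near step this follows from (4.3) and (4.4), and for a far step from $\phi=r^{1/2}$. Summing the geometric series gives (4.2). The steps have durations bounded below and contain boundedly many changes of sign. ∎

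## 5. Classification of Eventum Mechanics

### 5.1. Causal isomorphism of the frame diffusions

**Theorem 6.** *Let two objects have the same $d$ and the same group $G\subseteq PU(k)$, with $d=1$ or $k=1$. Then their stationary frame processes are isomorphic by a measure-preserving map that commutes with the shifts and with $G$, and carries $\mathfrak F^1_t$ onto $\mathfrak F^2_t$.*

*Proof.* **Joinings.** Consider laws of quintuples $(X^1,W^1,X^2,W^2,R)$ on the whole time axis. The first four components are continuous, and $R\in L^1_{\rm loc}(\mathbb R;\mathcal S)$. Call such a law a *joining* if:

1. its marginals are $\Pi_1$ and $\Pi_2$;
2. it is invariant under the shifts and the diagonal action of $G$ on the frames;
3. in the joint filtration, $W^1$ and $W^2$ have martingale increments and $\mathrm d[W_i^1,W_i^2]=R_{ii}\,\mathrm dt$.

The last condition means that both are Wiener processes in that filtration and $\mathrm dW^2=R\,\mathrm dW^1$. All three conditions are closed under weak convergence, so the joinings form a Polish space.

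Joinings can be produced by *averaging*. Let $(X^1,W^1)$ have law $\Pi_1$, and let $R$ be a switching with boundedly many changes per unit time. Let $X^2$ solve the second equation in $\mathcal X_2$ for $t\ge0$, with $\mathrm dW^2=R\,\mathrm dW^1$. Shift the quintuple by a time uniform on $[0,T]$. The resulting laws are tight. Any limit point as $T\to\infty$, averaged over $G$, is a joining, its second marginal being $\Pi_2$ by Theorem 2. The choice $R=1$ shows that joinings exist.

Let $f$ be a bounded Lipschitz function of $(X^2,W^2)$ on a bounded time interval. Let $\mathcal U(f,\varepsilon)$ be the set of joinings for which
$$\mathbb E|f(X^2,W^2)-f'(X^1,W^1)|<\varepsilon$$
for some bounded Borel $f'$. Since $\Pi_1$ is fixed, $f'$ may be taken continuous, so this set is open. To prove that it is dense, we fix a joining $\mu$ and construct approximations $\mu_N$.

**A template.** On $[0,N]$, replace $R$ under $\mu$ by a predictable $\mathcal S$-valued step process on a finite grid. Recompute $W^2$ and $X^2$ from the same initial frame. By Gronwall's inequality, we can make the new quintuple differ from the old by less than $1/N$ in the mean, using the uniform norm for paths and the $L^1$ norm for $R$. Call the new law the *template*.

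The template can be generated by a Wiener process $W^1$ and an independent uniform variable $\omega$. First draw the initial frames using $\omega$. Then use $\omega$ to draw each value of the step process from its conditional law, given those frames, the earlier values and the past of $W^1$. Later increments of $W^1$ are independent of all these data, so the resulting law is correct.

**A clock.** Now let $(X^1,W^1)$ have law $\Pi_1$. Call $t$ a *marker* if $W_1^1(s)-W_1^1(s-1)$ vanishes at $s=t$ but nowhere on $[t-N^2,t)$. Markers are adapted, are more than $N^2$ apart, and occur arbitrarily far in both directions. After each marker, cut time into blocks of length $N+1$, the last one being truncated at the next marker.

**The construction in a block.** Fix a Borel map $\pi:\mathcal X_1\to G$ with $\pi(xg)=\pi(x)g$. In a block starting at $s$, put $g=\pi(X_s^1)$, and obtain $\omega$ from the increment of $W^1$ on $[s,s+1]$. Let $x^1,x^2$ be the initial frames drawn with $\omega$. From $s+1$ to the end of the block, which we call its *active part*, proceed as follows.

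- Apply Theorem 5 to $(X_{s+1}^1g^{-1},x^1)$ and $W^1$. This gives $\mathrm d\tilde W^1=C^1\mathrm dW^1$.
- Feed $\omega$ and $\tilde W^1$ into the template. This gives $\tilde R$ and $\mathrm d\tilde W^2=\tilde R\,\mathrm d\tilde W^1$. Let $\tilde X^a$ be the solution from $x^ag$ driven by $\tilde W^a$, for $a=1,2$.

The tilded quintuple is a function of $(X^1,W^1)$ that commutes with the shifts and with $G$. Continued for the full time $N$, it has the law of the template up to the action of $g$, conditionally on the past at $s$.

Next start a true solution $X^2$ at time $0$ from any point of $\mathcal X_2$. In the active part of each later block, apply Theorem 5 to $(\tilde X^2_{s+1},X^2_{s+1})$ and $\tilde W^2$, obtaining $\mathrm dW^2=C^2\mathrm d\tilde W^2$. Thus $R=C^2\tilde RC^1$ there, and we put $R=1$ elsewhere. Let $\mu_N$ be a joining obtained by averaging.

**The estimates.** Fix $\ell$, take $t$ uniform on $[0,T]$, and let $T\to\infty$. With probability $1-O(1/N)$, the window $[t-\ell,t+\ell]$ lies in the active part of a complete block.

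By (4.2), each block contributes at most $2c_*$ to the expected integral of
$$\sum_{a=1,2}\big(|X^a-\tilde X^a|+1_{\{C^a\ne1\}}\big)$$
over the active parts. The time average of this quantity is therefore $O(1/N)$. The inequalities of Doob and Gronwall show that, on such a window, the true and tilded quintuples differ by $O(N^{-1/2})$ in the mean.

Let $F$ be a bounded Lipschitz $G$-invariant function of the window. By stationarity of $\mu$, its expectation on every window of the template is $\mu(F)+O(1/N)$. Truncated blocks form a fraction $O(1/N)$ of all blocks. Summing over the blocks gives $\mu_N(F)\to\mu(F)$. Since all joinings are $G$-invariant, $\mu_N\to\mu$.

Define $f'=f(\tilde X^2,\tilde W^2)$ when the window lies in the active part of a complete block, and $f'=0$ otherwise. This is a function of $(X^1,W^1)$, and its mean distance from $f(X^2,W^2)$ is $O(N^{-1/2})$. The bound survives the limit in $T$ because the first marginal is fixed. It survives averaging over $G$ by equivariance. Thus $\mu_N\in\mathcal U(f,\varepsilon)$ for large $N$, which proves density.

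**Conclusion.** The same holds with the two objects exchanged. Apply Baire's theorem to countable separating families of $f$ and to $\varepsilon=1,\frac12,\frac13,\dots$. We obtain a joining under which each process is a function of the other. By condition 2, this correspondence commutes with the shifts and with $G$.

Given the joint past at $t$, the future of the first process depends only on $X_t^1$. A bounded $\mathfrak F_t^2$-measurable variable is a function of the first process and equals its conditional expectation given the joint past. It is therefore $\mathfrak F_t^1$-measurable. The converse follows by symmetry. ∎

### 5.2. Diffusive observation

**Theorem 7.** *Consider finite-dimensional irreducible objects with all channels observed diffusively.*

*(a) Conjugate eventum mechanics have the same $d$ and $k$, and their groups are conjugate in $PU(k)$.*

*(b) The converse holds if $d=1$ or $k=1$. In particular, a mechanics is conjugate to the free one with $d$ channels if and only if it has $d$ channels and its trajectories purify.*

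*(c) The groups that occur for $d=1$ are exactly the closed connected irreducible subgroups of $PU(k)$, $k\geq1$. Each occurs for an object whose record is a Wiener process in every initial state.*

*Proof.* (a) For central $f$ we have $\vartheta_t(f\circ T_{-t})=f$. So a conjugacy restricts to a measure-preserving isomorphism of the centres that commutes with $T_{-t}$, $t\ge0$. Extending it by shifts, we may regard both records as defined on one space, with the same shift and filtration.

After time $0$ this filtration is generated by $\mathfrak A_{0]}$ and the innovation $W$. The second innovation is therefore a stochastic integral of $W$, with a $d'\times d$ integrand whose rows are orthonormal. So $d'\le d$, and by symmetry $d'=d$.

The support of $\varpi$ is $p=JJ^*\otimes|1\rangle\langle1|$. Thus $p\mathcal Bp$ is the algebra of fields of operators on $D(y_-)=\operatorname{ran}\hat\varsigma$. The conjugacy maps it onto $p'\mathcal B'p'$. Hence $k=k'$, and the map is implemented by a field of unitaries $z:D\to D'$.

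Let $v_t:D\to D\circ T_t$ be the unitary obtained by normalizing $V_t$. On $p\mathcal Bp$,
$$p\vartheta_t(b)p=\mathbb E\big[v_t^*(b\circ T_t)v_t\mid\mathfrak A_{0]}\big].$$
The adjoint of this map with respect to the trace $\varpi$ is $b\mapsto(v_tbv_t^*)\circ T_{-t}$. The conjugacy intertwines these adjoints, so $(z\circ T_t)v_t=v_t'z$ up to a phase.

Let $J'$ be any frame of the second object with range $D'$. The coset $G'J'^*zJ$ in $G'\backslash PU(k)$ does not depend on $J'$, and it is a shift-invariant function of the first frame process. By ergodicity it is a constant $G'g_0$. Since $\Pi$ is $G$-invariant, $G'g_0g=G'g_0$ for all $g\in G$, that is, $g_0Gg_0^{-1}\subseteq G'$. By symmetry the two groups have the same dimension. They are connected, so equality holds.

(b) Choose $J_0$ so that the groups coincide. The isomorphism of Theorem 6 then identifies the classical models of Theorem 3.

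(c) Every object has a group of this kind by Section 3.1. Conversely, the Lie algebra $\mathfrak g\subseteq\mathfrak{su}(k)$ of such a group is semisimple by (A1), and it has two generators by (A3). Take them as $L$ and $\mathrm iH$ on $\mathbb C^k$. Then $K_0=\mathrm iH$ and $\mathfrak l=\mathfrak g$. So $\mathbf A$ is trivial, $D_0=\mathbb C^k$, and the group of the object is the given one. Since $L+L^*=0$, the record is a Wiener process. ∎

### 5.3. Counting observation

For the counting input of [1], $\Omega$ is a space of counting paths and $\mathbb Q$ is the law of $d$ independent Poisson processes of unit intensity. In (2.1), $\mathrm dy_i$ is replaced by $\mathrm dy_i-\mathrm dt$. If the jump operators $1+L^i$ are invertible, the densities are positive, and Definition 1 applies unchanged.

**Theorem 8.** *If two such counting mechanics are conjugate, their stationary processes of total counts have the same law.*

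*Proof.* As in Theorem 7(a), the two records generate the same filtration on a common space. By the representation theorem for point processes [17], every martingale of this filtration on $[0,\infty)$ is its initial value plus a stochastic integral of the compensated counts of the first record. The compensators are continuous, so the martingale jumps only at counting times of that record.

The compensated total count of the second record is such a martingale. Hence its counting times are among those of the first, and by symmetry they coincide. Distinct counters never fire together, so the total counts coincide. ∎

## 6. Discussion

The two kinds of observation in [1] have parallel filtering and Bellman equations, but very different isomorphism theories. Counting mechanics retains the law of its counting times, so it has a continuum of classes already for $\mathfrak h=\mathbb C$. One-channel diffusive mechanics has only countably many. It retains the dimension of the quantum information that the record never reveals, and the group by which the noise turns that information. All rates and frequencies can be removed by a conjugacy.

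The restriction to $d=1$ or $k=1$ enters only through Corollary 1. The bet in Theorem 4 relies on a one-dimensional Wiener process hitting a prescribed point. We do not know whether further invariants appear when $d\ge2$ and $k\ge2$. We have not treated unobserved channels, and the category argument gives no formula for the conjugacy.

## 7. Appendix: Some facts on Lie groups and diffusions

**(A1)** A real Lie algebra of traceless matrices acting irreducibly on $\mathbb C^n$ is semisimple, the zero algebra being allowed. Indeed, its radical acts by scalars, by Lie's theorem and irreducibility.

**(A2)** For a real semisimple $\mathfrak l$, let $\mathbf G$ be its connected subgroup in the simply connected group of $\mathfrak l\otimes\mathbb C$. Then $\mathbf G=\mathbf{KAN}=\mathbf K\overline{\mathbf A^+}\mathbf K$ with $\mathbf K$ compact. In an irreducible complex representation, $\mathbf A$ is diagonalizable. On the highest restricted weight space, $\mathbf N$ acts trivially, $\mathbf A$ acts by scalars and $\mathbf M$ acts irreducibly.

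The group $\mathbf M$ is the product of its identity component and a finite subgroup of $\exp(\mathrm i\operatorname{Lie}\mathbf A)$, which acts on that space by scalars. A closed subgroup containing $\mathbf{MAN}$ is generated by $\mathbf{MAN}$ and unipotent root subgroups. See [18, Chapters VI–VIII].

**(A3)** Every compact semisimple Lie algebra is generated by two elements [19].

**(A4)** Consider a nonexplosive Stratonovich equation with smooth coefficients on a manifold. Suppose that the noise fields, together with their iterated brackets with the noise fields and the drift, span every tangent space. Then the transition probabilities have a density that is smooth in $(t,x,z)$ for $t>0$. This is Hörmander's theorem; see [20].
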